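# Regression splines with knots inherited from a linear fit: Exact rates of approximation

Claude

*Autonomous unpublished manuscript*

## Summary

Geometrically designed spline (GeDS) regression has two stages. Stage A fits a polygon with $l$ knots. Stage B averages these knots and uses them for a spline of order $n\ge3$. We ask how much accuracy stage B adds. For smooth functions, polygons have $L_2$ error of order $l^{-2}$, while well placed knots give $l^{-n}$.

We work with integrated squared error, and with exact data or sufficiently small noise. When stage A is best or forward stepwise least squares, we find the exact rate of stage B for every analytic function and for power singularities. One inflection point reduces the quadratic rate to $l^{-5/2}$, and $\sqrt x$ has this rate for every $n\ge 3$. When stage A is the best polygon, the worst-case rate over the unit ball of $C^s$, $s\ge2$, is exactly $l^{-5(s-1)/(2s+1)}$, whatever the order. This is slower than the rate of the polygon itself if $s<7$. For the residual cluster rule of GeDS with exact data, we give a function with rate $l^{-5/2}$ for every order and every cluster weight, although other knots achieve $l^{-n}$.

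*Keywords: spline regression, variable knot splines, knot averaging, stepwise knot selection, approximation order*

## 1. Introduction.

Suppose that a function $f$ on $[0,1]$ is to be recovered by a spline of order $n$ (degree $n-1$) with about $l$ knots. The accuracy obtainable with well placed knots is classical. Rice (1969) showed that graded knots keep the rate $l^{-n}$ at power singularities, and de Boor (1973) related good knots to the equidistribution of a power of $|f^{(n)}|$. For smooth $f$, Barrow and Smith (1978) found the asymptotics of the best $L_2$ error, which correspond to the knot density $|f^{(n)}|^{2/(2n+1)}$. Agarwal and Studden (1980) treated the regression problem.

Since best knots are hard to compute, they are often inserted one at a time so as to reduce the residual sum of squares (RSS), as in Friedman and Silverman (1989). Sharp global error bounds for the related orthogonal greedy algorithm are due to Siegel and Xu (2022).

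The GeDS method searches for knots only among linear splines. Its stage A produces a polygon, and its stage B turns the knots of the polygon into those of a smoother spline. Kaishev et al. (2006) justified this transfer by bounding the deviation from Schoenberg's variation diminishing approximation of the polygon. The method was developed further by Kaishev et al. (2016) and Dimitrova et al. (2023).

The purpose of this paper is to determine how well the inherited knots approximate $f$ itself. We know of no earlier determination of this rate. Substituting the linear density $|f''|^{2/5}$ formally into the classical asymptotics leads to the integral $\int |f^{(n)}|^2|f''|^{-4n/5}$, which typically diverges at an inflection point. The rate is then decided by a few knots. Neither a limiting knot distribution nor a global error bound locates these, so we prove two-sided bounds which hold at every knot.

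The paper is organized as follows. Section 2 defines the two stages and the noise condition. Section 3 gives exact rates for individual functions when stage A is driven by the RSS. Section 4 gives the worst case over smooth functions when stage A is the best polygon. Section 5 treats the residual cluster rule with exact data. Section 6 draws a statistical consequence and Section 7 concludes. Proofs are given in the Appendix.

## 2. The two stages.

We write $\|\cdot\|$ and $\|\cdot\|_J$ for the norms of $L_2[0,1]$ and $L_2(J)$, and $|J|$ for the length of an interval $J$. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

The data are a function $y=f+w$, where $w\in L_2$ is noise. Let $\Pi_J$ be the orthogonal projection onto the functions which are affine on $J$ and zero elsewhere. Our noise condition is

$$\|w\|_*:=\sup_J\|\Pi_Jw\|\le\eta\gamma,\qquad \gamma:=l^{-5/2}, \tag{1}$$

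with a small constant $\eta$. Section 6 shows that it covers a regression sample of size $N$ when $l\le c(N/\log N)^{1/5}$.

### 2.1. Stage A.

A set $K\subset(0,1)$ of $l$ knots defines *vertices* $0=\xi_1<\dots<\xi_p=1$, where $p=l+2$. We call $[\xi_i,\xi_{i+1}]$ a *cell* and $[\xi_{i-1},\xi_{i+1}]$ a *span*. Let $\hat f$ be the least squares continuous polygon with knots $K$, and put

$$\mathrm{RSS}(K)=\|y-\hat f\|^2,\qquad G(K,u)=\{\mathrm{RSS}(K)-\mathrm{RSS}(K\cup\{u\})\}^{1/2}.$$

We call $K$ *best* if $\mathrm{RSS}(K)$ is within $l^{-6}$ of its infimum over all sets of $l$ knots. The tolerance ensures that best sets exist.

More generally, fix $\kappa\in(0,1]$. We call $K$ *RSS-driven* if its knots can be listed as $u_1,\dots,u_l$ so that, for each $j$,

$$G(K_j,u_j)\ge\kappa\sup_vG(K_j,v)-l^{-3} \tag{2}$$

for some set $K_j$ with $\{u_1,\dots,u_{j-1}\}\subset K_j\subset K\setminus\{u_j\}$.

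The choice $K_j=\{u_1,\dots,u_{j-1}\}$ covers forward stepwise selection, and any insertion rule which secures a fixed fraction of the best available reduction. The choice $K_j=K\setminus\{u_j\}$ covers best sets, and all sets which cannot be improved by relocating one knot.

### 2.2. Stage B.

Let $n\ge3$, $t_1=\dots=t_n=0$ and $t_{p+1}=\dots=t_{p+n}=1$. Internal knots $t_{n+1}<\dots<t_p$ are *admissible* if

$$\xi_{i+1}\le t_{i+n}\le\xi_{i+n-1},\qquad i=1,\dots,p-n. \tag{3}$$

This includes the averages $t_{i+n}=(\xi_{i+1}+\dots+\xi_{i+n-1})/(n-1)$. It also includes every feasible point of the knot optimization problem (10) of Kaishev et al. (2006).

Let $E_n(f)$ be the $L_2$ distance from $f$ to the splines of order $n$ on these knots. It is the error of the final least squares fit when $w=0$, and a lower bound for that error in general. **All results below hold uniformly over admissible knots.**

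## 3. Exact rates at inflection points and singularities.

Let $Z\subset[0,1]$ be finite. We say that a continuous $f$ has *exponents* $a_z>0$, $z\in Z$, *in order* $j$ if two conditions hold:

- $f$ is $C^j$ off $Z$, and there $|f^{(j)}(x)|\asymp\prod_{z\in Z}|x-z|^{a_z-j}$;
- for each $z\in Z$, some polynomial $P_z$ of degree less than $j$ satisfies $|f(x)-P_z(x)|\le C|x-z|^{a_z}$.

Suppose that $f$ is analytic on $[0,1]$ and $f^{(j)}\not\equiv0$. Then any finite $Z$ containing the zeros of $f^{(j)}$ will do, and $a_z$ is the least $i\ge j$ with $f^{(i)}(z)\ne0$. For non-integer $\alpha>0$, the function $|x-z|^\alpha$ has exponent $\alpha$ in every order.

Define $\mu(J)=\int_J|f''|^{2/5}$. The first theorem shows that RSS-driven knots equidistribute $\mu$ locally, up to constants, even where $f''$ vanishes or is unbounded.

**Theorem 1.** *Let $f$ have exponents $k_z$ in order 2. There are $\eta,l_0,c,C>0$, depending only on $f$ and $\kappa$, with the following property. If $l\ge l_0$, (1) holds and $K$ is RSS-driven, then every span $T$ satisfies*

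$$c/l\le\mu(T)\le C/l .$$

Thus a span containing a simple zero of $f''$ has length $\asymp l^{-5/7}$. A polygon needs no more knots there, but a spline of higher order does.

**Theorem 2.** *Under the assumptions of Theorem 1, let $f$ also have exponents $m_z$ in order $n\ge3$, with the same set $Z$. Put*

$$\rho_z=\frac52\cdot\frac{2m_z+1}{2k_z+1},\qquad \rho_*=\min_{z\in Z}\rho_z,$$

*with $\rho_*=\infty$ if $Z$ is empty. Then, with constants depending on $f,\kappa,n$,*

$$E_n(f)\asymp\begin{cases}l^{-\min(n,\rho_*)},&\rho_*\ne n,\\ l^{-n}\sqrt{\log l},&\rho_*=n.\end{cases}$$

**Corollary 2.1.** *Under the assumptions of Theorem 1, let $f$ be analytic on $[0,1]$ with $f^{(n)}\not\equiv0$. Then $E_n(f)\asymp l^{-\rho}$, where $\rho=\min(n,\rho_*)\ge5/2$. In particular:*

*(i) if $f''$ has no zero, then $\rho=n$;*

*(ii) if $f''$ has a zero and $n=3$, then $\rho=5/2$;*

*(iii) if $f''$ has zeros, all of them simple, and $f^{(n)}\neq0$ at one of them, then $\rho=5(2n+1)/14<n$.*

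In cases (ii) and (iii), the inherited knots are asymptotically worse than equidistant knots.

**Corollary 2.2.** *Under the assumptions of Theorem 1, let $f(x)=|x-z|^\alpha$, where $z\in[0,1]$ and $\alpha>0$ is not an integer. Then $E_n(f)\asymp l^{-5/2}$ for every $n\ge3$.*

## 4. The worst case over smooth functions.

For an integer $s\ge2$, let $\mathcal F_s$ consist of the $f\in C^s[0,1]$ with $|f^{(j)}|\le1$ for $2\le j\le s$.

**Theorem 3.** *Let $n\ge3$ and $s\ge2$. There are $\eta,l_0,c,C>0$, depending only on $n$ and $s$, such that the following statements hold for $l\ge l_0$.*

*(i) For every $f\in\mathcal F_s$, every $w$ satisfying (1) and every best $K$,*

$$E_n(f)\le C\,l^{-5(s-1)/(2s+1)}.$$

*(ii) There is an $f\in\mathcal F_s$, depending on $l$, such that for every $w$ satisfying (1) and every best $K$,*

$$E_n(f)\ge c\,l^{-5(s-1)/(2s+1)}.$$

The order $n$ does not enter the exponent. Table 1 compares this exponent with the classical ones.

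**Table 1.** Worst-case exponents over $\mathcal F_s$ for exact data.

| $s$ | 2 | 3 | 4 | 7 | $s\to\infty$ |
|---|---|---|---|---|---|
| Best polygon | 2 | 2 | 2 | 2 | 2 |
| Knots inherited from it, any $n\ge3$ | 1 | 10/7 | 5/3 | 2 | 5/2 |
| Equidistant knots, $n\ge s$ | 2 | 3 | 4 | 7 | $\infty$ |

**Remark 1.** The function in (ii) has several slightly rounded corners. The best polygon spends about one knot on each, and a $C^1$ spline cannot follow a corner with one knot. One may of course retain the polygon when it fits better. The theorem shows that stage B improves the worst-case exponent only if $s>7$, and always by less than $1/2$.

## 5. The residual cluster rule.

The implemented stage A of GeDS uses a heuristic (Kaishev et al. 2016), which we do not claim to be RSS-driven. We state it in continuous form, for exact data.

Start with no knots, and let $r=f-\hat f$ be the current residual. A *cluster* is a component of $\{x\in[0,1]:r(x)\ne0\}$. Its *range* is its length, and its *mean* is the average of $|r|$ over it. For a fixed $\beta\in[0,1]$, its weight is

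$$\beta\,\frac{\text{mean}}{\text{largest mean}}+(1-\beta)\,\frac{\text{range}}{\text{largest range}} .$$

Among the clusters containing no knot, one of greatest weight is selected. A knot is inserted at its centroid $\int xr/\int r$, and the polygon is refitted.

**Theorem 4.** *Let $w=0$ and $\beta\in[0,1]$.*

*(i) Let $f\in C^1[0,1]\cap C^2(0,1)$ satisfy $\frac{24}{25}\Lambda\le f''\le\Lambda$ for some $\Lambda>0$. Then a cluster without a knot always exists. After $l\ge1$ steps every cell has length $\asymp1/l$, with absolute constants.*

*(ii) For $f_0(x)=x^2(1+0.01\sin\log x)$ and every $n\ge3$, the rule gives $E_n(f_0)\asymp l^{-5/2}$ as $l\to\infty$. The vertices $(j/(l+1))^n$, $0\le j\le l+1$, give $E_n(f_0)=O(l^{-n})$.*

## 6. A consequence for regression.

Let $y_i=f(i/N)+\epsilon_i$, $i=1,\dots,N$, with $f$ Lipschitz and independent $\mathcal N(0,\sigma^2)$ errors, $\sigma>0$. Apply stage A to the step function equal to $y_i$ on $((i-1)/N,i/N]$. With probability tending to one,

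$$\|w\|_*\le C(\log N/N)^{1/2}. \tag{4}$$

Define the *nominal risk* $\mathcal R=E_n(f)^2+\sigma^2p/N$. This is the usual sum of squared bias and variance when the knots are treated as fixed. It is the exact integrated risk if the coefficients are estimated from an independent white noise observation of $f$ at level $\sigma/\sqrt N$.

**Corollary 2.3.** *Let $f$ and $\rho$ be as in Corollary 2.1. With probability tending to one, all RSS-driven sets of all sizes $l\ge l_0$ satisfy*

$$\mathcal R\ge cN^{-2\rho/(2\rho+1)},$$

*and this order is attained when $l\asymp N^{1/(2\rho+1)}$.*

Thus no stopping rule removes the loss in nominal risk.

**Example.** The first test function of Kaishev et al. (2006) is $(4x-2)+2e^{-u^2}$, with $u=4(4x-2)$. Its second derivative has simple zeros at $u^2=1/2$. Its fourth derivative is a positive multiple of $16u^4-48u^2+12$, which equals $-8$ there. Hence $\rho=5/2$ for quadratics and $\rho=45/14$ for cubics. The best nominal risks with RSS-driven knots are of orders $N^{-5/6}$ and $N^{-45/52}$. Equidistant knots give $N^{-6/7}$ and $N^{-8/9}$.

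## 7. Discussion and conclusions.

Knots which suit a polygon need not suit a smoother spline. Since our bounds hold throughout (3), solving the stage B knot problem exactly, instead of averaging, changes none of the rates.

Kaishev et al. (2006, Remark 3) mention bisecting the longest cell before stage B, but did not implement it. This step does change the rates. Suppose that $l$ such bisections leave a longest cell of length $h$. Then at least $l$ cells have length at least $h/2$, so $h\le2/l$. By Lemma 1 below, the error becomes $O(l^{-\min(n,s)})$ on $\mathcal F_s$ and $O(l^{-n})$ for analytic $f$.

These bisections do not help in Theorem 4(ii), where the cells remain of length $\asymp1/l$. Nor do they help for $\sqrt x$ with RSS-driven knots, where the first span has length $\asymp l^{-5/2}$ and is never bisected.

We have not determined the rates of the cluster rule for general $f$, or the variance when both stages use the same sample.

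## Appendix

Let $\Delta_j(f,J)$ be the $L_2(J)$ distance from $f$ to the polynomials of degree less than $j$. Put $\xi_i=0$ for $i<1$ and $\xi_i=1$ for $i>p$. The *patches* are the intervals

$$[\xi_{j-2n+2},\xi_{j+n-1}],\qquad n\le j\le p.$$

Each consists of at least two and at most $3n$ cells. They cover $[0,1]$, with overlap bounded in terms of $n$.

**Lemma 1.** *For admissible knots, an interval containing $v$ vertices contains at most $v+n-2$ internal knots $t_j$. Moreover,*

$$E_n(f)^2\le C_n\sum_{\text{patches }\Omega}\Delta_n(f,\Omega)^2 .$$

**Proof.** We have $\xi_{j-n+1}\le t_j\le\xi_{j-1}$ for all $j$. Suppose that exactly $a-1$ vertices lie to the left of the interval. An internal knot $t_j$ in the interval then has $a+1\le j\le a+v+n-2$, which proves the first claim.

There is a linear projector $Q$ onto the spline space with $\|Qg\|_{[t_j,t_{j+1}]}\le C_n\|g\|_{[t_{j-n+1},t_{j+n}]}$ (DeVore and Lorentz 1993, Chapter 5). The last interval lies in the $j$th patch. Apply this bound to $f$ minus its best polynomial on that patch, and sum over $j$. □

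For $f$ with exponents $a_z$ in order $j$, put

$$d_z(J)=\max_{x\in J}|x-z|,\qquad F_j(J)=\prod_z d_z(J)^{a_z-j}.$$

**Lemma 2.** *The following statements hold uniformly over intervals $J\subset[0,1]$.*

*(a) On some subinterval $J'\subset J\setminus Z$ with $|J'|\ge c|J|$, we have $|f^{(j)}|\asymp F_j(J)$.*

*(b) Some polynomial of degree less than $j$ is within $C|J|^jF_j(J)$ of $f$ throughout $J$.*

*(c) If $f$ has exponents $k_z$ in order 2, then $\mu(J)\asymp|J|F_2(J)^{2/5}$. Also $\mu(J)\le Cd_z(J)^{(2k_z+1)/5}$, and the two sides are comparable if $\operatorname{dist}(z,J)<|J|$.*

*(d) Under the same assumption, there is $\theta>0$ such that $(|T|/|J|)^{1/2}\le C(\mu(T)/\mu(J))^\theta$ for all intervals $T\subset J$.*

**Proof.** For (a), take the middle third of the longest component of $J\setminus Z$. There $|x-z|\ge c|J|$, so $|x-z|\asymp d_z(J)$ for every $z$. This also gives $\mu(J)\ge c|J|F_2(J)^{2/5}$. The bound $\mu(J)\le Cd_z(J)^{(2k_z+1)/5}$ follows by integration if $d_z(J)$ is small, and from $\mu([0,1])<\infty$ otherwise.

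If $\operatorname{dist}(z,J)\ge|J|$ for all $z$, then $|f^{(j)}|\asymp F_j(J)$ throughout $J$, and (b) and (c) follow.

Otherwise $\operatorname{dist}(z,J)<|J|$ for some $z$, and $|J|/2\le d_z(J)\le2|J|$. For $z'\ne z$ we have $|z-z'|\le d_z(J)+d_{z'}(J)\le5d_{z'}(J)$. Hence $F_j(J)\asymp|J|^{a_z-j}$. Now $P_z$ gives (b), and the two bounds on $\mu(J)$ already proved give (c).

Finally, $1\le d_z(J)/d_z(T)\le3|J|/|T|$. By (c), $\mu(T)/\mu(J)\ge c(|T|/|J|)^\nu$ with $\nu=1+\frac25\sum_z(k_z-2)_+$. Take $\theta=1/(2\nu)$. □

The next lemma uses decay estimates for Franklin functions, of the kind found in Ciesielski (1966) and Gevorkyan and Kamont (2004). We prove those that we need. Comparing the gain from inserting a point with the cost of deleting one is also used for optimal quantizers by Graf, Luschgy and Pagès (2012).

**Lemma 3.** *Let $f$ have exponents in order 2, let $K$ be any finite knot set, and let $M=M(K)$ be the largest $\mu$-measure of its cells. Then*

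$$\sup_vG(K,v)\ge cM^{5/2}-2\|w\|_*. \tag{5}$$

*If $u\notin K$ and $T$ is a span of $K\cup\{u\}$ containing $u$, then for every integer $D\ge1$,*

$$G(K,u)\le CM^{5/2}\{3^{-D}+D^{5/2}(\mu(T)/M)^\theta\}+C\|w\|_*. \tag{6}$$

**Proof.** Let $I=[a,b]$ be a cell with $\mu(I)=M$. Solve $R''=f-\hat f$ on $I$ with $R(a)=R(b)=0$. Since $R^{(4)}=f''$ off $Z$, a fourth difference on the subinterval of Lemma 2(a) gives a point $v\in(a,b)$ with $|R(v)|\ge c|I|^4F_2(I)$.

The hat function $\phi$ with support $I$ and peak 1 at $v$ satisfies

$$|\langle f-\hat f,\phi\rangle|=|R(v)|\Big(\frac1{v-a}+\frac1{b-v}\Big)\ge c|I|^3F_2(I).$$

Also $\|\phi\|^2=|I|/3$ and $|\langle w,\phi\rangle|\le2\|w\|_*\|\phi\|$. Since $G(K,v)\ge|\langle y-\hat f,\phi\rangle|/\|\phi\|$, Lemma 2(c) gives (5).

For (6), let $\xi_1,\dots,\xi_p$ now denote the vertices of $K\cup\{u\}$, with $u=\xi_q$. Let $\phi_i$ be their hat functions, and put $h_i=\xi_{i+1}-\xi_i$, with $h_0=h_p=0$. Let $\psi$ be a polygon of norm one with these vertices, orthogonal to all polygons with knots $K$. Then $G(K,u)=|\langle y,\psi\rangle|$. With $\psi_i=\psi(\xi_i)$,

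$$6\langle\psi,\phi_i\rangle=h_{i-1}\psi_{i-1}+2(h_{i-1}+h_i)\psi_i+h_i\psi_{i+1}, \tag{7}$$

and this vanishes for $|i-q|\ge2$.

Downward induction from $i=p$ gives

$$(2h_{i-1}+\tfrac32h_i)|\psi_i|\le h_{i-1}|\psi_{i-1}|,\qquad i\ge q+2.$$

Hence $|\psi_i|\le|\psi_{i-1}|/2$ and $h_i\psi_i^2\le h_{i-1}\psi_{i-1}^2/12$. For $i\ge q+1$, the squared norm of $\psi$ on $[\xi_i,\xi_{i+1}]$ lies between $h_i\psi_i^2/4$ and $h_i\psi_i^2$. The left side is symmetric. Therefore

$$\|\psi\|_I\le C3^{-d} \tag{8}$$

if the cell $I$ of $K$ lies $d$ cells from the one containing $u$. In particular, $|\langle w,\psi\rangle|\le C\|w\|_*$.

Put $\alpha=h_q/(h_{q-1}+h_q)$ and $\lambda=|\langle\psi,\phi_q\rangle|$. The functions $\phi_{q-1}+\alpha\phi_q$ and $\phi_{q+1}+(1-\alpha)\phi_q$ are hat functions of $K$, so $\sum_i|\langle\psi,\phi_i\rangle|=2\lambda$. Applying the triangle inequality to (7) and summing gives

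$$2\int|\psi|\le\sum_i(h_{i-1}+h_i)|\psi_i|\le12\lambda.$$

We claim that $\lambda\le2|T|^{1/2}$. Always $\lambda\le(h_{q-1}+h_q)^{1/2}$. This suffices if $T=\operatorname{supp}\phi_q$, or if $T=\operatorname{supp}\phi_{q-1}$ and $\alpha<1/2$. If $T=\operatorname{supp}\phi_{q-1}$ and $\alpha\ge1/2$, use $\lambda\le2|\langle\psi,\phi_{q-1}\rangle|$. The remaining case is symmetric. Thus

$$\int|\psi|\le12|T|^{1/2}. \tag{9}$$

Let $g$ be $f$ minus its polygonal interpolant at the vertices of $K$, so that $\langle f,\psi\rangle=\langle g,\psi\rangle$. By Lemma 2(b,c), on any cell of $K$ contained in an interval $J$,

$$|g|\le C\mu(J)^{5/2}|J|^{-1/2}.$$

Taking $J$ to be the cell itself and using (8), the cells with $d>D$ contribute at most $C3^{-D}M^{5/2}$ to $|\langle g,\psi\rangle|$.

The cells with $d\le D$ cover $T$, and they lie in an interval $J$ with $M\le\mu(J)\le(2D+1)M$. By (9), they contribute at most $C(DM)^{5/2}(|T|/|J|)^{1/2}$. Lemma 2(d) completes the proof. □

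**Proof of Theorem 1.** Let $T$ be a span of $K$, and let $u_j$ be the last listed knot among its three vertices. Then $T$ is a span of $K_j\cup\{u_j\}$, and

$$M(K_j)\ge M(K)\ge\mu([0,1])/(l+1).$$

Combine (2), (5) and (6). For small $\eta$ and large $l$, the noise terms and $l^{-3}$ can be absorbed, leaving

$$c\le3^{-D}+D^{5/2}(\mu(T)/M(K_j))^\theta .$$

Fix $D$ with $3^{-D}\le c/2$. Then $\mu(T)\ge cM(K)\ge c/l$. Summing over the $l$ spans gives $clM(K)\le2\mu([0,1])$. Hence $\mu(T)\le2M(K)\le C/l$. □

**Proof of Theorem 2.** For a family $\mathcal J$ of intervals, put $\Sigma(\mathcal J)=\sum_{J\in\mathcal J}|J|^{2n+1}F_n(J)^2$. Lemmas 1 and 2(b) give $E_n(f)^2\le C\,\Sigma(\text{patches})$.

A span $T$ contains at most $n+1$ internal knots $t_j$. By Lemma 2(a), it therefore contains an interval of length at least $c|T|$, free of these knots, on which $|f^{(n)}|\asymp F_n(T)$. Test $f$ against the Legendre polynomial of degree $n$ on that interval. By Rodrigues' formula, the squared error there is at least $c|T|^{2n+1}F_n(T)^2$. Hence $E_n(f)^2\ge c\,\Sigma(\text{spans})$.

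Both families cover $[0,1]$ with bounded overlap, and by Theorem 1 their members satisfy $\mu(J)\asymp1/l$. Put $H_z=l^{-5/(2k_z+1)}$. Lemma 2(c) gives $d_z(J)\ge cH_z$, and $d_z(J)\asymp H_z$ if $\operatorname{dist}(z,J)<|J|$. In the other case, $d_z(J)\le2|x-z|$ on $J$. Thus

$$d_z(J)\asymp|x-z|+H_z,\qquad x\in J.$$

Since $|J|\asymp l^{-1}F_2(J)^{-2/5}$, both families satisfy

$$\Sigma(\mathcal J)\asymp l^{-2n}\sum_J|J|F_2(J)^{-4n/5}F_n(J)^2\asymp l^{-2n}\int_0^1\prod_z(|x-z|+H_z)^{b_z-1}\,dx,$$

where

$$b_z=1+2(m_z-n)-\tfrac{4n}5(k_z-2)=\tfrac25(2k_z+1)(\rho_z-n).$$

A small fixed neighbourhood of $z$ contributes to the integral an amount of order $1$ if $b_z>0$, of order $\log l$ if $b_z=0$, and of order $H_z^{b_z}=l^{2(n-\rho_z)}$ if $b_z<0$. The rest of $[0,1]$ contributes order 1. □

**Proof of Corollaries 2.1 and 2.2.** For analytic $f$, the exponents are integers with $m_z\ge k_z$. Hence $\rho_z\ge5/2$. Also $\rho_z\neq n$, since $\rho_z$ is an odd integer divided by an even one. If $f''(z)\ne0$, then $\rho_z=m_z+1/2>n$. If $f''(z)=0$ and $n=3$, then $m_z=k_z$. At a simple zero of $f''$ we have $k_z=3$, and $m_z\ge n$ with equality exactly when $f^{(n)}(z)\ne0$. For $|x-z|^\alpha$, both exponents equal $\alpha$. □

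**Proof of Theorem 3.** Put $\delta=l^{-5/(2s+1)}$, so that $\delta^{s+1/2}=\gamma$. The asserted rate is $\delta^{s-1}$. We use three facts about exchanging knots.

First, give a piecewise affine function $g$ a cost of one for each corner and two for each jump. If its cost is at most $l$, it is an $L_2$ limit of polygons with $l$ knots. Since $K$ is best,

$$\|y-\hat f\|^2\le\|y-g\|^2+l^{-6}. \tag{10}$$

Second, let $J$ lie in a cell. Replacing $\hat f$ by $\Pi_Jy$ on $J$ adds at most four to the cost, and lowers the RSS by $\|\Pi_J(y-\hat f)\|^2$.

Third, suppose that $g$ and $\hat f$ are affine on each of $m$ intervals partitioning $B$. If $\Pi$ is the sum of the projections for these intervals, then

$$\|y-g\|_B^2-\|y-\hat f\|_B^2\le\|\Pi(y-g)\|^2\le2\|f-g\|_B^2+2m\eta^2\gamma^2. \tag{11}$$

*Part (i).* Let $J$ lie in a cell. There are $\lfloor l/8\rfloor$ disjoint groups of eight consecutive knots. One of them has a convex hull $B$ with $|B|\le C/l$ which does not contain that cell.

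Replace $\hat f$ on $B$ by a tangent line of $f$. This lowers the cost to at most $l-4$. By (11), it raises the RSS by at most $2|B|^5+14\eta^2\gamma^2\le C\gamma^2$. Spending the four saved units on $J$, we obtain from (10) and (1)

$$\|\Pi_J(f-\hat f)\|\le C\gamma. \tag{12}$$

Suppose also that $|J|\le\delta$. Let $P$ be a Taylor polynomial of $f$, of degree $s-1$, at a point of $J$. Then $\|f-P\|_J\le\gamma$. By (12), the polynomial $U$ which equals $P-\hat f$ on $J$ satisfies $\sup_{J'\subset J}\|\Pi_{J'}U\|\le C\gamma$.

This supremum is a norm on the polynomials of degree less than $s$. By equivalence of norms and scaling, $|U^{(j)}|\le C\gamma|J|^{-j-1/2}$ within distance $3n|J|$ of $J$. For $j=1,2$ the same bound holds for $(f-P)^{(j)}$, since $|J|^{s-j}\le\gamma|J|^{-j-1/2}$. Thus

$$|f'-\hat f'|\le C\gamma|J|^{-3/2}\ \text{ on }J,\qquad |f''|\le C\gamma|J|^{-5/2}\ \text{ within }3n|J|\text{ of }J. \tag{13}$$

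Call a cell *long* if its length is at least $\delta$, and consider a patch $\Omega$ containing a long cell. By (13) with $|J|=\delta$, the oscillation of $f'$ on each long cell is at most $C\delta^{s-1}$. Every other cell of $\Omega$ lies within $3n\delta$ of a long cell. There $|f''|\le C\delta^{s-2}$, and the same oscillation bound follows. Hence

$$\Delta_n(f,\Omega)^2\le\Delta_2(f,\Omega)^2\le C\delta^{2s-2}|\Omega|^3.$$

These patches contribute at most $C\delta^{2s-2}$ to the sum in Lemma 1.

Now let $\Omega$ contain no long cell. Applying (13) to its longest cell gives $|\Omega|^{5/2}\max_\Omega|f''|\le C\gamma$. Every such patch lies in one of the $O(1/\delta)$ intervals $W=[i\delta,(i+3n+1)\delta]\cap[0,1]$.

Let $P$ now be a Taylor polynomial of $f$, of degree $s-1$, at a point of $W$. Then $\|f-P\|_W\le C\gamma$, and $|f''-P''|\le C\delta^{s-2}$ on $W$. Consequently $|\Omega|^{5/2}(\gamma+|P''|)\le C\gamma$ on $\Omega$, and

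$$\Delta_3(P,\Omega)^2\le|\Omega|^5(\operatorname{osc}_\Omega P'')^2\le C\gamma|\Omega|^{5/2}\int_\Omega|P'''|\le C\gamma^2\int_\Omega\frac{|P'''|}{\gamma+|P''|}.$$

On $W$, the function $|P''|$ is bounded and has a bounded number of monotone pieces. The last integral, taken over all of $W$, is therefore at most $C\log l$. So the patches without a long cell contribute at most

$$C\gamma^2\delta^{-1}\log l=C\delta^{2s}\log l\le C\delta^{2s-2}.$$

This proves (i).

*Part (ii).* Put $k=n+5$. Divide $[0,1/2]$ into $k$ equal intervals, with centres $z_1,\dots,z_k$. Fix a smooth $\varphi$ with $2\varphi\in\mathcal F_s$, $\varphi=0$ on $[0,1/2]$ and $\varphi''>0$ on $[3/4,1]$. Fix a smooth $\chi$ equal to $x_+$ outside $(-1,1)$. With $\tau=\varepsilon\delta$ and $0<\varepsilon\le1$, define

$$f=\varphi+A\tau^s\sum_{i=1}^k\chi\Big(\frac{x-z_i}\tau\Big),\qquad g=A\tau^{s-1}\sum_{i=1}^k(x-z_i)_+ .$$

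For a small $A>0$ depending only on $s$, and for large $l$, we have $f\in\mathcal F_s$ and

$$\|f-g\|^2_{[0,1/2]}\le C\varepsilon^{2s+1}\gamma^2. \tag{14}$$

Let $v$ be the number of knots of $K$ in $[0,1/2]$. We claim that $v\le k+5$. Otherwise $q=\lfloor(v-k-2)/4\rfloor\ge1$. Replacing $\hat f$ by $g$ on $[0,1/2]$ lowers the cost to at most $l-4q$. The number of pieces in (11) is at most $v+k+1\le(2k+10)q$. So the RSS rises by at most $Cq(\varepsilon^{2s+1}+\eta^2)\gamma^2$.

Divide $[3/4,1]$ into $2l$ equal parts. At least $l\ge q$ of them lie within cells. Divide each of these into thirds, of length $h=1/(24l)$. The second difference of the three means of $f-\hat f$ is at least $h^2\min_{[3/4,1]}\varphi''$. Hence one of the thirds, $J$, satisfies $\|\Pi_J(f-\hat f)\|\ge2c_0\gamma$, where $c_0$ depends only on $\varphi$.

If $\eta\le c_0$, spending the saved cost on $q$ such intervals lowers the RSS by at least $qc_0^2\gamma^2$. For small fixed $\varepsilon$ and $\eta$, the net reduction is at least $c_0^2\gamma^2/2$. For large $l$ this contradicts (10), and the claim follows.

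Thus $[0,1/2]$ contains at most $k+6$ vertices. By Lemma 1, it contains at most $k+n+4=2k-1$ internal knots $t_j$. One of the $k$ equal intervals, say $I$ with centre $z$, therefore has at most one such knot in its interior.

The $L_2(I)$ distance from $(x-z)_+$ to the splines of order $n$ with one freely placed simple knot is a positive constant. To see this, suppose that a sequence of such splines converges to $(x-z)_+$. We may assume that their knots converge to a point $t$. If $t\ne z$, then $(x-z)_+$ would be a polynomial near $z$. If $t=z$, the two polynomial pieces converge to $0$ and to $x-z$. This is impossible, because for $n\ge3$ their derivatives agree at the knot.

On $I$, the function $g$ equals $A\tau^{s-1}(x-z)_+$ plus an affine function. By (14), for large $l$,

$$E_n(f)\ge cA\tau^{s-1}-C\gamma\ge c\delta^{s-1}.\qquad\square$$

**Proof of Theorem 4.** *Part (i).* The rule is unchanged by scaling $f$, so take $\Lambda=1$. At any step, let $h_i=\xi_{i+1}-\xi_i$, $h_0=h_p=0$, $h=\max h_i$ and $r_i=r(\xi_i)$. The normal equations are

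$$h_{i-1}r_{i-1}+2(h_{i-1}+h_i)r_i+h_ir_{i+1}=\tfrac14\theta_i(h_{i-1}^3+h_i^3),\qquad\tfrac{24}{25}\le\theta_i\le1. \tag{15}$$

Thus $2r_i$ plus a convex combination of the neighbouring values equals

$$b_i=\tfrac14\theta_i(h_{i-1}^2-h_{i-1}h_i+h_i^2)\in\big[0,\tfrac14\max(h_{i-1},h_i)^2\big].$$

The largest and smallest values $U,V$ of the $r_i$ satisfy $2U+V\le h^2/4$ and $2V+U\ge0$. Hence $-h^2/12\le r_i\le h^2/6$.

Let $[\xi_i,\xi_{i+1}]$ be a longest cell. Then $b_i,b_{i+1}\ge\frac{24}{25}\cdot\frac3{16}h^2>h^2/6$, so $r_i,r_{i+1}>0$. With $a=h_{i-1}/h\le1$, equation (15) gives

$$2r_i+r_{i+1}\le h^2/4+a(h^2/3-2r_i)\le7h^2/12-2r_i .$$

Adding the symmetric inequality gives $(r_i+r_{i+1})/2\le7h^2/60$. At the midpoint of the cell, therefore,

$$r\le7h^2/60-3h^2/25=-h^2/300.$$

So a negative cluster lies strictly inside this cell.

Consider any cluster of range $d$ which lies in one cell and has $r=0$ at both ends. It has $\max|r|\le d^2/8$, and its mean lies between $2d^2/25$ and $d^2/12$. The cluster just found thus has range at least $h/7$ and mean at least $h^2/500$. For every $\beta$, the selected cluster must satisfy at least one of these two bounds.

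Let $d$ be the range of the selected cluster. Its centroid is at least $d/8$ from each end, because its mean is at least $\frac14\max|r|$. For a negative cluster, this follows from the concavity of $|r|$. A positive cluster contains 0 or 1, by convexity, and it does not fill $[0,1]$ since $\int r=0$. At distance $x$ from its inner end, $r$ lies between $Ax+\frac{12}{25}x^2$ and $Ax+\frac12x^2$ for some $A\ge0$, which gives the same bound.

We claim that $d\ge ch$. This is immediate unless the cluster contains an end point, say 0, and has mean at least $h^2/500$. In that case $|r'|\le2h^2/h_1$ on the first cell, so $d\ge h_1/500$.

It follows that every insertion, in all cases, cuts its cell into parts which are at least a fixed fraction $c_1$ of it. All earlier right end points of the first cell are still vertices. Hence the first ten cells, or all cells if there are fewer, have total length at most $c_1^{-10}h_1$.

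Suppose that these cells all had length at most $h/32$. There would then be more than ten cells, and $R_j=\max_{i\le j}|r_i|$ would satisfy

$$R_j\le\tfrac18(h/32)^2+\tfrac12R_{j+1}\quad(j\le10),\qquad R_{11}\le h^2/6.$$

On the first cell this gives $|r|\le R_2+h_1^2/8<h^2/500$, a contradiction. Hence $h_1\ge c_1^{10}h/32$, and the claim follows.

Each new knot is therefore at distance at least $ch$ from all existing vertices. Since $h$ never increases, all final cells have comparable lengths. This proves (i).

*Part (ii).* We have $f_0''=2+0.01(\sin\log x+3\cos\log x)$, so (i) applies. By (3), there is no internal knot $t_j$ inside the first cell. Hence

$$E_n(f_0)\ge\Delta_n(f_0,[0,h_1])=0.01\,h_1^{5/2}\,\Delta_n\big(x^2\sin(\log x+\log h_1),[0,1]\big).$$

The last factor is a positive, continuous, periodic function of $\log h_1$. So $E_n(f_0)\ge cl^{-5/2}$.

For the upper bounds we use Lemma 1, with $|f_0|\le Cx^2$ on the patches containing 0 and $|f_0^{(n)}|\le Cx^{2-n}$ on the others. Under the cluster rule, the $j$th patch from the left contributes at most $Cl^{-5}j^{4-2n}$, and the sum is $O(l^{-5})$. For the graded vertices it contributes at most $Cl^{-5n}j^{3n-1}$, and the sum is $O(l^{-2n})$. □

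**Proof of (4) and Corollary 2.3.** Discretizing $f$ contributes $O(1/N)$ to $\|w\|_*$. The inner product of the noise step function with a fixed function of norm one is normal, with variance at most $\sigma^2/N$. A union bound gives (4) for all intervals with end points on the grid. Any other interval consists of at most one grid interval and two fragments of bins. On a fragment, the norm of the noise is at most that of its projection on the whole bin. This proves (4).

Put $L=N^{1/(2\rho+1)}\le N^{1/6}$. On the event (4), and for large $N$, condition (1) holds for all $l\le CL$. For these $l\ge l_0$, Corollary 2.1 gives $\mathcal R\asymp l^{-2\rho}+l/N$. This is at least $cL/N$, and is of that order when $l\asymp L$. For $l>L$, the variance term alone exceeds $\sigma^2L/N$. Finally, $L/N=N^{-2\rho/(2\rho+1)}$. □
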